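\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{Def}{Definition}[section]
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Th}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ent}{\mathrm{ent}}

\title{The evaluation complexity of convex chance-constrained blackbox optimization under uncontrolled uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many evaluations are needed to meet failure probability constraints when the uncertainties of a blackbox can be neither observed nor replayed. The outputs are assumed convex in $n$ bounded design variables, and scaled so that their relevant quantiles are at most one. Their laws are unknown and may depend on an epistemic parameter with finitely many values. Some design is assumed to violate each constraint with probability at most $p$. The goal is a design at which each output exceeds a tolerance $\eps$ with probability at most $Kp$. For $n\ge2$, $\eps$ below a fixed negative power of $n$, $3\le K\le n\log(1/\eps)$ and $3Kp\le1$, the worst-case number of evaluations is shown to be
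\[
\eps^{-\Theta(n/K)}/p,
\]
up to factors polynomial in $n$, $\log(1/\eps)$ and the number of constraint--parameter pairs. The upper bound is global, although the feasible set may be nonconvex, and no conditional value-at-risk (CVaR) approximation is made. It is attained by two random walks on a conic reformulation of the problem. The lower bound holds for every randomized algorithm, already for one bounded Lipschitz output.
\end{abstract}

\section{Introduction}

In blackbox optimization, the objective and the constraints are known only through the outputs of a simulation or an experiment. When these outputs are random, reliability-based design leads to the problem
\begin{equation}\label{rbdo}
\begin{array}{cl}
\displaystyle\min_{x\in\X,\ t\in\R}& t\\
\mbox{s.t.}&\PP_\vartheta(C_0(x,\xi)>t)\le p_0,\quad \PP_\vartheta(C_i(x,\xi)>0)\le p_i,\quad\forall i\ge1,\ \forall\vartheta.
\end{array}
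\end{equation}
Here $\X\subset\R^n$ is a box, $\xi$ models the aleatory uncertainties, and the epistemic parameter $\vartheta$ indexes their possible laws. The uncertainties are called \emph{uncontrolled} if each evaluation draws a new realization of $\xi$ and keeps it hidden.

Audet, Bigeon, Couderc and Kokkolaras~\cite{ABCK} treat this setting by replacing the probabilities with the conditional value-at-risk (CVaR). They note that the replacement is conservative, that it may destroy feasibility, and that this is hard to prevent in advance. In their experiments, the CVaR level is stopped near $0.9$ to obtain a reliability of $0.99$ without too much conservatism. This raises the question addressed here: how closely can a blackbox method approach Problem~\eqref{rbdo} itself, and at what cost? The question is nontrivial even for outputs that are convex in $x$, because failure probabilities do not inherit convexity.

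\subsection{Related work}

CVaR is the standard convex approximation of a chance constraint~\cite{NS}. Less conservative variants include ALSO-X~\cite{JX} and scenario-wise scaling, whose exact solution is NP-hard~\cite{CJ}. For convex constraints on expectations, upper and lower bounds on the number of evaluations are given in~\cite{AGD}. They do not cover constraints on probabilities.

A second family of methods stores realizations of $\xi$ and enforces the corresponding constraints~\cite{CC}. A design with failure probability $p$ satisfies $k$ stored constraints with probability $(1-p)^k$, which allows a comparison with the true optimum~\cite{Can,NS}. The number of programs to be solved does not depend on the accuracy to which each is solved. However, each realization must be evaluated at many designs, which is impossible under uncontrolled uncertainties.

Quantiles may also be optimized directly. Hu, Song and Fu~\cite{HSF} prove local convergence for blackbox outputs, with rates when the quantile is itself strongly convex. Global derivative-free methods exist for star-convex functions~\cite{LV} and for functions uniformly close to a convex one~\cite{BLNR}. Quantiles of convex outputs need not belong to either class. Table~\ref{tab} summarizes the comparison.

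\begin{table}[ht]
\centering\small
\caption{Methods for Problem~\eqref{rbdo} and their guarantees}\label{tab}
\begin{tabular}{|l||c|c|l|}
\hline
Method&Uncontrolled $\xi$&Benchmark&Guarantee\\ \hline\hline
CVaR smoothing~\cite{ABCK}&yes&CVaR&local, asymptotic\\ \hline
Scenario programs~\cite{CC,Can}&no&probability&global, convex outputs\\ \hline
Quantile search~\cite{HSF}&yes&quantile&local in general\\ \hline
This work&yes&probability&global up to $(K,\eps)$, convex outputs\\ \hline
\end{tabular}
\end{table}

\subsection{Contributions}

The main result, Theorem~\ref{main}, concerns convex outputs, finitely many epistemic values and small tolerances $\eps$. It shows that accepting $K\ge3$ times the target failure probability leads to a complexity of $\eps^{-\Theta(n/K)}/p$, up to polynomial factors. A grid search uses about $\eps^{-n}$ points, so the concession divides the exponent by about $K$, and no algorithm gains more. No earlier characterization of this kind seems to be known for uncontrolled uncertainties.

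First, in Section~\ref{sec-cone}, the problem is lifted to a cone. There, translation in one unknown direction raises the normalized failure probability by at most one, however long the translation.

Second, Sections~\ref{sec-algo} and~\ref{sec-analysis} exploit this property with two algorithms. One is a Metropolis walk, studied through its exit time in the spirit of~\cite{ZLC}, with the path method of~\cite{DS}. The other is a Langevin method on a Gaussian smoothing~\cite{NSp} whose covariance is progressively \emph{enlarged}. This update is related to space dilation~\cite{Shor}. Its analysis uses the fact that time-averaged Langevin laws have small Fisher information without convexity~\cite{BCESZ}.

Finally, Section~\ref{sec-lower} constructs blackboxes whose output law is exactly independent of the solution outside a small region. Hiding a random subset, as in~\cite{SF}, and extending a convex function by a gauge, as in~\cite{FHLM}, are known devices that enter this construction. Section~\ref{sec-concl} lists what remains open.

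\section{Problem formulation}\label{sec-prob}

Let $\X=[0,1]^n$. The pairs made of an output and an epistemic value are indexed by $j\in\{1,\dots,m\}$. Each has a jointly measurable real function $C_j(x,\xi)$, an unknown law $\PP_j$ and a known level $p_j\in[p,1)$, where $p>0$. In one \emph{evaluation}, the algorithm chooses $j$ and $x\in\X$. It receives $C_j(x,\xi)$, where $\xi\sim\PP_j$ is independent of the past. The feasibility problem is treated first, and the objective is restored in Corollary~\ref{cor-opt}.

\begin{assumption}\label{as}
The following hold.
\begin{enumerate}
\item Each function $C_j(\cdot,\xi)$ is convex on $\X$.
\item $\PP_j(C_j(x,\xi)>1)\le p_j$ for all $j$ and all $x\in\X$.
\item There is $x^*\in\X$ such that $\PP_j(C_j(x^*,\xi)>0)\le p_j$ for all $j$.
\end{enumerate}
\end{assumption}

The second item fixes the scale of the outputs. No density, moment or Lipschitz constant is assumed, so the CVaR may be infinite. Some interval uncertainties are also covered. If $\vartheta$ is a location parameter of a log-concave law and ranges over a box, and the outputs are convex in $\xi$, then the worst case is at a vertex by Pr\'ekopa's theorem~\cite{Pre}.

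\begin{Def}
A point $x\in\X$ is a $(K,\eps)$-solution if $\PP_j(C_j(x,\xi)>\eps)\le Kp_j$ for all $j$. The complexity $N=N(n,m,p,K,\eps)$ is the smallest evaluation budget with which a randomized algorithm returns a $(K,\eps)$-solution with probability at least $2/3$ on every instance satisfying Assumption~\ref{as}.
\end{Def}

Minimizing a CVaR does not produce such a point. For $n=m=1$, let the output be $x$ with probability $p$, $(1-x)/(4K)$ with probability $2Kp$, and $0$ otherwise. Assumption~\ref{as} holds with $x^*=1$. At every level, the CVaR increases strictly for $x\ge1/(4K+1)$. Hence no CVaR minimizer is a $(K,\eps)$-solution when $\eps<1/(4K+1)$.

\begin{Th}\label{main}
There are universal constants $c_1,c_2>0$ such that, if $n\ge2$, $0<\eps\le n^{-c_2}$, $3\le K\le n\log(1/\eps)$ and $3Kp\le1$, then
\[
\frac{\eps^{-c_1n/K}}{72Kp}\ \le\ N\ \le\ \big(mn\log(1/\eps)\big)^{c_2}\,\frac{\eps^{-c_2n/K}}{p}.
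\]
The lower bound already holds for one output that is $1$-Lipschitz in $x$ and takes values in $[0,1]$.
\end{Th}

In this range and for fixed $m$, two thresholds follow. The quantity $pN$ is polynomial in $n$ and $1/\eps$ if and only if $K=\Omega(n)$. It is polynomial in $n$ and $\log(1/\eps)$ if and only if
\[
K=\Omega\left(\frac{n\log(1/\eps)}{\log(n\log(1/\eps))}\right).
\]
Throughout, implied constants are universal and $|\cdot|$ is the Euclidean norm.

\section{Conic reformulation of the problem}\label{sec-cone}

Let $K\ge3$ and $d=n+1$. Points of $\R^d$ are written $z=(y,h)$ with $h\in\R$. On the cone $\mathcal K=\{z: h>0,\ y/h\in\X\}$, define
\[
q_j(z)=\frac1{p_j}\PP_j\big(h\,C_j(y/h,\xi)>1\big),\qquad q(z)=\min\Big\{K,\max_jq_j(z)\Big\},
\]
and set $q=K$ outside $\mathcal K$. Thus $y/h$ is a design and $1/h$ is a tolerance. Let $v=(x^*,1)$ and $z_0=(\frac14,\dots,\frac14,\frac34)$.

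\begin{Lem}\label{lift}
Under Assumption~\ref{as}, the following hold.
\begin{enumerate}
\item If $q(z)<K$ and $\|z\|_\infty\ge1/\eps$, then $y/h$ is a $(K,\eps)$-solution.
\item $q\le1$ on $z_0+[-\frac14,\frac14]^d$.
\item $q(z+\tau v)\le q(z)+1$ for all $z\in\R^d$ and $\tau\ge0$.
\item The total variation of $q$ on any line parallel to $v$ is at most $2m+K$.
\end{enumerate}
Items 3 and 4 also hold for the convolution of $q$ with any probability measure.
\end{Lem}

\begin{proof}
If $q(z)<K$, then $z\in\mathcal K$ and $\|z\|_\infty=h$, which gives item 1. The cube in item 2 lies in $\mathcal K\cap\{h\le1\}$, where Assumption~\ref{as}.2 applies.

A line parallel to $v$ either misses $\mathcal K$ or meets it in a half-line directed by $v$. The function $hC_j(y/h,\xi)$ is convex and positively homogeneous on $\mathcal K$, hence subadditive. By convexity, it is at most $1$ on an interval of the half-line, so the failure indicator jumps upward at most once. If $C_j(x^*,\xi)\le0$, subadditivity makes the function nonincreasing along $v$, and there is no upward jump. Taking expectations, the positive variation of $q_j$ on the half-line is at most $\PP_j(C_j(x^*,\xi)>0)/p_j\le1$.

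Before the line enters $\mathcal K$, $q$ has its maximal value $K$. Item 3 follows, and the positive variation of $q$ is at most $m$. Since $0\le q\le K$, its negative variation is at most $m+K$. Both properties are preserved by translating and averaging.
\end{proof}

\begin{Lem}\label{est}
For $z\in\R^d$ and $\delta,\beta\in(0,\frac12]$, an estimate $\hat q\in[0,K]$ with $\PP(|\hat q-q(z)|>\delta)\le\beta$ can be computed from $O\big(mK\log(m/\beta)/(p\delta^2)\big)$ evaluations.
\end{Lem}

\begin{proof}
No evaluation is needed outside $\mathcal K$. Otherwise, let $\hat q_j$ be the empirical version of $q_j(z)$ from $k$ evaluations. If $q_j\le K$, the Chernoff bound gives $\PP(|\hat q_j-q_j|>\delta)\le2e^{-kp\delta^2/(3K)}$. If $q_j>K$, the same bound holds for $\PP(\hat q_j<K-\delta)$ by monotonicity. Take $\hat q=\min\{K,\max_j\hat q_j\}$.
\end{proof}

Both algorithms end with the same \emph{final test}. Suppose a random point $Y$ satisfies $\|Y\|_\infty\ge1/\eps$ and $q(Y)\le K-3\delta$ with probability at least $\alpha$. The test draws $\lceil5/\alpha\rceil$ independent copies and estimates $q$ within $\delta$ at all of them, with total error probability $0.01$. It returns the design of a copy with $\|Y\|_\infty\ge1/\eps$ and $\hat q\le K-2\delta$, if there is one. By Lemma~\ref{lift}.1, a $(K,\eps)$-solution is returned with probability at least $0.98$.

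\section{Two random walk algorithms}\label{sec-algo}

By Lemma~\ref{lift}, it suffices to reach a distant point where $q<K$. Both algorithms move at an inverse temperature $a\ge1$. The values of $a$, and of $T$ in Algorithm 1, are fixed in Appendix~\ref{app-upper}.

\subsection{A lattice walk}

Let $H=2/\eps$ and $s=1/(8\lceil aKd\rceil)$. Let $Q(z)=\E\,q(z+U)$, with $U$ uniform on $[-\frac18,\frac18]^d$.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Draw $Z$ uniformly from the set $\Omega_0$ of points of $z_0+s\mathbb Z^d$ lying in $z_0+[-\frac18,\frac18]^d$.
\item While $\|Z\|_\infty\le H$, and at most $T$ times, do the following. With probability $\frac12$, stay. Otherwise, draw one of the $2d$ lattice neighbors $Z'$ uniformly and move to it with probability $\min\{1,e^{a\hat Q(Z)-a\hat Q(Z')}\}$.
\item Keeping $Z$ fixed, apply the final test to $Z+U$.
\end{enumerate}
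Here $\hat Q(z)\in[0,K]$ estimates $Q(z)$ within $1/a$. It is computed on first use, by averaging estimates of $q(z+U)$, and is then stored.

\subsection{Langevin dynamics with growing smoothing}

The bound obtained for the lattice walk contains a diffusive factor $\eps^{-2}$. The second algorithm removes it by learning in which directions long steps are harmless. Let $G$ be a standard Gaussian vector in $\R^d$, and set
\[
\sigma=\frac1{\sqrt{32dK}},\quad R=\Big\lceil\log_2\frac{20\sqrt d}{\sigma\eps}\Big\rceil,\quad\gamma=\frac1{16aKR\sqrt d},\quad\eta=\frac{\gamma^2e^{-a}}{K(2m+K)},\quad T=\frac{aK}{\eta^2}.
\]

\noindent\textbf{Algorithm 2.} Let $Z^0\sim\mathcal N(z_0,\sigma^2I)$ and $S_0=\sigma I$. For $r=0,\dots,R-1$, do the following.
\begin{enumerate}
\item Let $Q_r(w)=\E\,q(S_r(w+G))$. From $W_0=S_r^{-1}Z^r$, run the diffusion
\[
dW_t=-a\nabla Q_r(W_t)\,dt+\sqrt2\,dB_t
\]
up to an independent time uniform on $[0,T]$. Call the end point $W$ and set $Z^{r+1}=S_rW$.
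\item Compute a positive semidefinite matrix $\hat M$ within $\gamma^2$, in operator norm, of $M=\E[\nabla Q_r(W)\nabla Q_r(W)^\top]$.
\item Let $\Pi$ be the orthogonal projector onto the eigenspaces of $\hat M$ with eigenvalue at most $16\gamma^2$. Set $S_{r+1}=S_r(I+7\Pi)^{1/2}$.
\end{enumerate}
Then apply the final test to $Z^R+S_RG$.

\medskip
The independent copies needed in step 2 and in the final test are generated by repeating the earlier diffusions with the matrices already computed. All laws are understood conditionally on these matrices. The diffusions are simulated by Euler steps, using $\nabla Q_r(w)=\E[G\,q(S_r(w+G))]$ and Lemma~\ref{est}. Neither algorithm evaluates the blackbox outside $\X$, and each output is only compared with a threshold.

\section{Complexity analysis}\label{sec-analysis}

\begin{Th}\label{upper}
Under Assumption~\ref{as}, let $K\ge3$ and $0<\eps\le\frac12$. With probability at least $0.9$, a $(K,\eps)$-solution is returned
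\begin{enumerate}
\item by Algorithm 1, within $(mnK\log\frac1\eps)^{O(1)}\,\eps^{-2}(24/\eps)^{(n+3)/(K-2)}/p$ evaluations;
\item by Algorithm 2, within $(mnK\log\frac1\eps)^{O(1)}\,\eps^{-O(n/K)}/p$ evaluations, provided that $K\ge c_0n$ for a universal constant $c_0$.
\end{enumerate}
\end{Th}

The proof is in Appendix~\ref{app-upper}. It rests on three observations.
\begin{itemize}
\item From every point there is an escape route along $v$ with a barrier of height at most one. Crossing it costs a factor $e^a$.
\item The available entropy is of order $n\log(1/\eps)$. The walk therefore stays below the level $K$ when $a$ is of order $(n/K)\log(1/\eps)$.
\item A nearly stationary density is small everywhere on a typical line parallel to $v$. By Lemma~\ref{lift}.4, typical gradients are then nearly orthogonal to $v$. Each round of Algorithm 2 thus doubles the smoothing scale along $v$, without knowing $v$.
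\end{itemize}

\begin{Cor}\label{cor-opt}
Consider Problem~\eqref{rbdo} with finitely many outputs and epistemic values, under Assumptions~\ref{as}.1 and~\ref{as}.2. Suppose that its optimal value $t^*$ is attained and lies in $[0,1]$. Under the conditions on $K,\eps$ and within the bounds of Theorem~\ref{upper}, one can find, with probability at least $2/3$, a design $x$ such that
\[
\PP_\vartheta(C_0(x,\xi)>t^*+2\eps)\le Kp_0,\qquad\PP_\vartheta(C_i(x,\xi)>\eps)\le Kp_i,\qquad\forall i\ge1,\ \forall\vartheta.
\]
\end{Cor}

\begin{proof}
Replace $C_0$ with $C_0-t$ for $t\in[0,1]$. The first two assumptions are preserved, and the third holds when $t\ge t^*$. The budgets of the algorithms and the validity of a point accepted by the final test do not depend on the third assumption. By repeating the runs and sharpening the test, the probability of accepting an invalid point, or of returning nothing when $t\ge t^*$, is made at most $1/(6+3\log_2\frac1\eps)$. Run this procedure at $t=1$, then bisect $[0,1]$ down to length $\eps$, moving the upper end whenever a point is returned. If no error occurs, the lower end never exceeds $t^*$, and the last returned point has the stated properties.
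\end{proof}

\section{Lower bounds}\label{sec-lower}

\begin{Th}\label{lower}
Let $n\ge2$, $K\ge3$, $3Kp\le1$, and suppose that $\eps'=(40dK)^9\eps\le e^{-2}$. Even for one convex $1$-Lipschitz output with values in $[0,1]$,
\[
N\ge\frac{8^{-(n-1)}}{72Kp}\,(\eps')^{-\frac{n-1}{2K+46}}
\qquad\mbox{and}\qquad
N\ge\frac1{36Kp}\,2^{\frac n{4608}\min\{1,\frac1K\log\frac1{\eps'}\}}.
\]
\end{Th}

A weak bound is recorded first. Let the output be $0$, except with probability $2Kp$, when it is $x_1$ in one instance and $1-x_1$ in another. The two solution sets are disjoint, and the two runs can be coupled to agree with probability at least $1-2KpN$. Hence
\begin{equation}\label{base}
N\ge1/(6Kp).
\end{equation}

\subsection{Hiding a reliable design}

The failures at a query are split into two groups: realizations that a hidden design $u$ satisfies, and rare realizations that it may violate. Each group depends on $u$, but the two dependences cancel. The next lemma, proved in Appendix~\ref{app-lower}, turns such a cancellation into a bounded Lipschitz blackbox. A function is called quasi-convex if its sublevel sets are convex.

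\begin{Lem}\label{hide}
Let $\X$ be $[0,1]^n$ or $[-1,1]^n$, $K\ge3$, $3Kp\le1$, $A\ge dK$, $0<\Lambda\le K$, $\omega>0$ and $\Gamma(\tau)=-\Lambda\log(1-\tau)$. Let $\rho:\X\to[1,A]$ be convex and $A$-Lipschitz, and write $\bar x=(x/\rho(x),1)$. Let $u$ be a random point of $\X$ with $\rho(u)=1$. For a fixed $k\le A-1$, suppose that quasi-convex functions $f_0,\dots,f_k:\R^d\to[-\infty,\infty]$, depending on $u$, satisfy the following.
\begin{enumerate}
\item Each $f_i$ vanishes at $0$ and is $\mathcal C^2$ on $\mathcal B=\{|z|\le1/A\}$, where its gradient and Hessian have norm at most $A$.
\item $f_0(u,1)\le0$ and $\sum_{i\ge1}\sup f_i\le1-1/K$.
\item Each $x\in\X$ is \emph{uninformative} with probability at least $1-\omega$. This means that, for all $\tau\in[0,1)$,
\[
\sum_{i=0}^kf_i(\tau\bar x)=\Gamma(\tau)\qquad\mbox{and}\qquad\min_if_i(\tau\bar x)\ge\tau/A.
\]
\end{enumerate}
If $\eps\le e^{-(K+2)/\Lambda}/(256A^9)$, then $N\ge1/(18Kp\,\omega)$, even for one convex $1$-Lipschitz output on $[0,1]^n$ with values in $[0,1]$.
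\end{Lem}

\subsection{A design hidden on a sphere}

This construction proves the first bound of Theorem~\ref{lower}. Let $w=(\eps')^{1/(K+23)}$. If $w>1/64$, the bound follows from~\eqref{base}, so assume $w\le1/64$. Take $\X=[-1,1]^n$ and
\[
R_0=\frac{\sqrt n}2,\qquad\rho(x)=\max\Big\{1,\frac{|x|}{R_0}\Big\},\qquad\Lambda=\frac{1-1/K}{\log(1/w)},\qquad A=\frac{20dK}{w^2}.
\]
Let $u$ be uniform on the part of the sphere $|u|=R_0$ that lies in $\X$. With the linear form $\lambda(z)=\frac12(h+\langle y,u\rangle/R_0^2)$, define
\[
f_0(z)=\inf\{\ell:\ h\le1,\ 1-\lambda(z)\le e^{\ell/\Lambda}(1-h)\},\qquad f_1(z)=-\Lambda\log\max\{1-\lambda(z),w\}.
\]
The sets defining $f_0$ are convex, increase with $\ell$, and contain $(u,1)$. The function $f_1$ is a monotone function of $\lambda$ and is at most $1-1/K$. This gives quasi-convexity and condition 2. Where $h<1$ and $\lambda\le1-w$,
\[
f_0=\Lambda\log\frac{1-\lambda}{1-h},\qquad f_1=-\Lambda\log(1-\lambda),\qquad f_0+f_1=\Gamma(h).
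\]
Condition 1 follows, since $\Lambda\le1$ and $|\nabla\lambda|\le1$. If $w\le\lambda(\bar x)\le1-w$, both functions are at least $\Lambda w\tau/2\ge\tau/A$ at $\tau\bar x$, so $x$ is uninformative.

Otherwise, $u$ lies in one of two opposite caps whose angular radius has squared sine at most $4w$. These caps cover a fraction at most $(4w)^{(n-1)/2}$ of the sphere. A fraction at least $4^{-n}$ of the sphere lies in $\X$. Indeed, for a standard Gaussian $g\in\R^n$, one has $R_0g/|g|\in\X$ whenever all $|g_i|\in[\frac12,1]$. Condition 3 thus holds with $\omega=4(64w)^{(n-1)/2}$.

Finally, $K(K+2)/(K-1)\le K+5$, so
\[
\frac{e^{-(K+2)/\Lambda}}{256A^9}\ge\frac{w^{K+23}}{(40dK)^9}=\eps.
\]
Lemma~\ref{hide} gives the first bound.

\subsection{A sparse hidden design}

This construction proves the second bound, which matters when $K$ exceeds $\log(1/\eps)$. Take $\X=[0,1]^n$, $A=20dK$ and
\[
\Lambda=\max\Big\{2,\frac{K+2}{\log(1/\eps')}\Big\}\le K,\qquad b=\frac1{8\Lambda+2},\qquad k=\Big\lfloor\frac{nb}{256}\Big\rfloor.
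\]
The condition on $\eps$ in Lemma~\ref{hide} holds. Since $k\ge n/(2304\Lambda)-1$, it suffices to prove $N\ge2^k/(18Kp)$. By~\eqref{base}, assume $k\ge1$.

Let $u$ be the indicator vector of a uniformly random set $J$ of $k$ coordinates, and $\rho(x)=\max\{1,\sum_ix_i/k\}$. The functions other than $f_0$ are indexed by $i\in J$:
\[
\lambda_i(z)=\frac{h+y_i/b}2,\qquad f_i=\frac{\min\{1,\lambda_i\}}{2k}.
\]
The function $\Psi(z)=\Gamma(h)-\sum_{i\in J}f_i(z)$, set to $+\infty$ for $h\ge1$, is convex. With $z^*=(u,1)$, define
\[
f_0(z)=\inf\big\{\ell:\ z\in\mathrm{conv}(\{z^*\}\cup\{\Psi\le\ell\})\big\}.
\]
All these functions are quasi-convex, and condition 2 holds. For $z\ne z^*$, one has $f_0(z)=\inf_{t\ge0}\Psi(z+t(z-z^*))$.

Suppose that $h<1$ and that $\lambda_i(z)<1$ for at least $k/2$ indices. Consider derivatives at $z$ in the direction $z^*-z$. That of $\Gamma(h)$ is $\Lambda$. Since $\lambda_i(z^*)=4\Lambda+\frac32$, that of $f_i$ is at least $2\Lambda/k$ if $\lambda_i(z)<1$, and is zero otherwise. The derivative of $\Psi$ is therefore nonpositive, and convexity gives $f_0(z)=\Psi(z)$. On a neighborhood of $\mathcal B$, all $\lambda_i<1$, so $f_0=\Psi$ there and condition 1 follows.

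Call a coordinate $i\le n$ large if $\bar x_i>b$, and suppose that at most $k/4$ coordinates of $J$ are large. The others satisfy $\lambda_i(\tau\bar x)\le\tau<1$, so $f_0=\Psi$ at $\tau\bar x$. Moreover, $f_i(\tau\bar x)\ge\tau/(4k)$ for $i\in J$, and
\[
f_0(\tau\bar x)\ge\Lambda\tau-\frac\tau{4k}\sum_{i\in J}\Big(1+\frac{\bar x_i}b\Big)\ge\tau\Big(\Lambda-\frac12-\frac1{16b}\Big)\ge\frac{3\tau}8.
\]
Hence $x$ is uninformative. Any $x$ has at most $k/b\le n/256$ large coordinates. By a union bound, more than $k/4$ of them lie in $J$ with probability at most $2^k256^{-k/4}=2^{-k}$. Lemma~\ref{hide} with $\omega=2^{-k}$ completes the proof of Theorem~\ref{lower}.

\begin{proof}[Proof of Theorem~\ref{main}]
For $K\ge c_0n$, the upper bound is Theorem~\ref{upper}.2. For $3\le K<c_0n$, it follows from Theorem~\ref{upper}.1, because $24\le\eps^{-5}$ and $2+6(n+3)/(K-2)=O(n/K)$.

If $c_2$ is large enough, the hypotheses imply $\eps'\le\sqrt\eps\le e^{-2}$. Let $t=\frac1K\log\frac1{\eps'}$. If $t\ge76$, the first bound of Theorem~\ref{lower} gives
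\[
\log(72KpN)\ge(n-1)(t/18-\log8)\ge nt/72.
\]
If $t<76$, the second gives $\log(72KpN)=\Omega(nt)$. For $m>1$, add outputs that are identically zero.
\end{proof}

\section{Concluding remarks}\label{sec-concl}

For convex outputs, the conservatism of CVaR can be traded for a controlled increase of the failure probability, even when the uncertainties cannot be replayed. The exponent in the resulting cost does not depend on the number of constraints or of epistemic values.

The constant in this exponent is not determined. For fixed $n\ge2$ and $K\ge3$, Theorems~\ref{upper} and~\ref{lower} place the exponent of $1/\eps$ between $(n-1)/(2K+46)$ and $2+(n+3)/(K-2)$. These differ by a factor $2+o(1)$ when $K$ and $n/K$ are both large. Tolerances above $n^{-c_2}$ and general infinite epistemic sets are not characterized. The polynomial factors have not been optimized, and no claim of practical efficiency is made for the two algorithms.

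\appendix
\section{Proof of Theorem~\ref{upper}}\label{app-upper}

\subsection{Algorithm 1}

Let $\Omega$ and $\Omega^+$ be the sets of lattice points with $\|z\|_\infty\le H$ and $\|z\|_\infty\le H+s$. Then $\#\Omega^+/\#\Omega_0\le V:=(12H)^d$. The estimates $\hat Q$ may be regarded as drawn in advance on $\Omega^+$. By Lemma~\ref{est} and Hoeffding's inequality, they are all within $1/a$ of $Q$ with probability $0.99$, at a cost of $(maK\log\#\Omega^+)^{O(1)}/p$ evaluations for each estimate actually used. Fix such estimates, and set $\hat Q=Q$ outside $\Omega^+$. The walk without stopping is reversible for the weights $\pi=e^{-a\hat Q}\le1$, and its Dirichlet form is
\[
\mathcal E(f)=\frac1{4d}\sum_{\mathrm{edges}\ \{z,z'\}}\min\{\pi(z),\pi(z')\}\,(f(z)-f(z'))^2.
\]

\textbf{Step 1: the walk leaves $\Omega$.} Join the points $s\lfloor iv\rfloor$, $i=0,\dots,\lfloor2H/s\rfloor+1$, one coordinate at a time. This gives a lattice path $0=w_0,\dots,w_L$ with $L\le3Hd/s$. It stays within $\ell_\infty$-distance $2s$ of the ray $\R_+v$, and the last coordinate of $w_L$ exceeds $2H$. Since $|Q(z)-Q(z')|\le4K\|z-z'\|_1$, Lemma~\ref{lift}.3 gives $Q(z+w_i)\le Q(z)+1+1/a$. Hence $\pi(z)\le e^{a+3}\pi(z+w_i)$ for all $z$ and $i$.

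Let $f$ vanish outside $\Omega$. For $z\in\Omega$, one has $f(z+w_L)=0$, so
\[
\sum_z\pi(z)f(z)^2\le L\sum_{i=1}^L\sum_z\pi(z)\big(f(z+w_i)-f(z+w_{i-1})\big)^2\le T_0\,\mathcal E(f),\qquad T_0=4dL^2e^{a+3}.
\]
The kernel killed outside $\Omega$ is positive semidefinite because the walk is lazy. Its norm in $\ell^2(\pi)$ is thus at most $1-1/T_0$. By Lemma~\ref{lift}.2, the initial law is at most $e^{a+1}\pi/\#\Omega_0$. The probability of remaining in $\Omega$ for $T$ steps is therefore at most $e^{a+1}Ve^{-T/T_0}$. This is below $0.01$ for $T=\lceil T_0(a+6+\log V)\rceil$.

\textbf{Step 2: it leaves at a low level.} By invariance of $\pi$, the law of the walk is at most $e^{a+1}\pi/\#\Omega_0$ at every time. The probability of visiting, by time $T$, a point of $\Omega^+$ with $Q>K-1/a$ is thus at most
\[
(T+1)\,Ve^{a+3-aK}\le(adK\log H)^{O(1)}(12H)^{d+2}e^{-a(K-2)}.
\]
This is below $0.01$ for
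\[
a=1+\frac{(d+2)\log(12H)+c\log(dK\log H)}{K-2},
\]
with $c$ a large universal constant.

\textbf{Step 3: conclusion.} With probability at least $0.97$, the exit point satisfies $\|Z\|_\infty>H$ and $Q(Z)\le K-1/a$. Then $\|Z+U\|_\infty\ge1/\eps$. Since $0\le q\le K$, one has $q(Z+U)\le K-1/(2a)$ with probability at least $1/(2aK)$, and the final test applies. At most $T+1$ values of $\hat Q$ are computed, and
\[
T\le(dK\log H)^{O(1)}H^2(12H)^{(d+2)/(K-2)}.
\]
This proves item 1.\qed

\subsection{Algorithm 2}

In Steps 1 to 5, the diffusions are exact and each $\hat M$ has the required accuracy. Differentiating the Gaussian density gives $|\nabla Q_r|\le K$ and $\|\nabla^2Q_r\|\le K$. The function $Q_r$ satisfies items 3 and 4 of Lemma~\ref{lift} in the direction $v_r=S_r^{-1}v$. Differential entropy is denoted by $\ent$.

\textbf{Step 1: entropy budget.} One has $\|S_r\|\le3^r\sigma$. In one round, $W_t$ moves by at most $aKT+\sqrt{2dT}$ in $L^2$. Hence any point $Z=S_rW_t$ or $Z=Z^{r+1}$ satisfies $(\E|Z-z_0|^2)^{1/2}\le2\sigma\sqrt d\,3^RaKT$. Gaussian laws maximize entropy for a given second moment, so
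\[
\ent(Z)-\ent(Z^0)\le d\log(2\cdot3^RaKT)\le c_3d\big(a+\log(mdK/\eps)\big)
\]
for all $a\ge1$, with a universal $c_3\ge1$. Take $c_0=16c_3$ and
\[
a=1+\frac{8c_3d}K\log\frac{mdK}\eps.
\]
Since $K\ge8c_3d\ge16$, it follows that
\begin{equation}\label{budget}
\ent(Z)-\ent(Z^0)\le aK/4\qquad\mbox{and}\qquad e^a\le e\,mdK\,\eps^{-8c_3d/K}.
\end{equation}

\textbf{Step 2: near stationarity.} For a random vector $W'$ with density $\mu$, define
\[
F_r(\mu)=a\int Q_r\,\mu-\ent(S_rW')+\ent(Z^0),\qquad\mathcal J(\mu)=\nabla\mu+a\mu\nabla Q_r.
\]
Let $\mu_t$ be the density of $W_t$ in round $r$. It is shown by induction on $r\le R$ that
\begin{equation}\label{ind}
F_r(\mu_0)\le2a+ra/R.
\end{equation}
For $r=0$, Markov's inequality gives $\PP(|\sqrt2\sigma G|>\frac14)\le1/K$, and Lemma~\ref{lift}.2 gives $\int Q_0\mu_0\le2$.

For a potential with bounded Hessian and an initial law with finite entropy and second moment, the entropy dissipation identity~\cite[Chapter 11]{AGS} reads
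\[
F_r(\mu_0)-F_r(\mu_t)=\int_0^t\!\int\frac{|\mathcal J(\mu_{t'})|^2}{\mu_{t'}}\,dt'.
\]
By~\eqref{budget} and~\eqref{ind}, the left side is at most $3a+aK/4\le aK$. The end point $W$ has density $\mu=\frac1T\int_0^T\mu_t\,dt$. Linearity of $\mathcal J$, the Cauchy--Schwarz inequality and convexity of $F_r$ give
\begin{equation}\label{flux}
\int|\mathcal J(\mu)|\le\sqrt{aK/T}=\eta,\qquad F_r(\mu)\le F_r(\mu_0).
\end{equation}
In particular, $\mu$ has an integrable weak gradient.

\textbf{Step 3: the hidden direction is dilated.} Let $\nu=v_r/|v_r|$. On almost every line $\mathcal L$ parallel to $\nu$, the function $\mu e^{aQ_r}$ is absolutely continuous, tends to zero at infinity, and has derivative $e^{aQ_r}\langle\mathcal J(\mu),\nu\rangle$. For $w\in\mathcal L$, Lemma~\ref{lift}.3 then gives
\[
\mu(w)\le\int_0^\infty e^{aQ_r(w+\tau\nu)-aQ_r(w)}|\mathcal J(\mu)(w+\tau\nu)|\,d\tau\le e^a\int_{\mathcal L}|\mathcal J(\mu)|.
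\]
Multiply by $|\partial_\nu Q_r(w)|$, integrate over $\mathcal L$ using Lemma~\ref{lift}.4, and then integrate over the lines. This yields
\[
\nu^\top M\nu\le K\int|\partial_\nu Q_r|\,\mu\le K(2m+K)e^a\eta=\gamma^2.
\]
Thus $16\gamma^2|(I-\Pi)\nu|^2\le\nu^\top\hat M\nu\le2\gamma^2$, and
\begin{equation}\label{half}
|v_{r+1}|^2=\tfrac18|\Pi v_r|^2+|(I-\Pi)v_r|^2\le\tfrac14|v_r|^2.
\end{equation}

\textbf{Step 4: the dilation is harmless.} A unit vector $\nu'$ in the range of $\Pi$ satisfies $\nu'^\top M\nu'\le17\gamma^2$. By~\eqref{flux},
\[
\int|\partial_{\nu'}\mu|\le\eta+\sqrt{17}\,a\gamma\le6a\gamma.
\]
Consequently, $\mu'=\mu*\mathcal N(0,7\Pi)$ satisfies $\|\mu'-\mu\|_1\le6a\gamma\sqrt{7d}\le1/(KR)$, and
\[
\E\,q(Z^{r+1}+S_{r+1}G)=\int Q_r\mu'\le\int Q_r\mu+\frac1R.
\]
Changing the matrix does not change $\ent(Z^{r+1})$. Together with~\eqref{flux}, this proves~\eqref{ind} for $r+1$.

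\textbf{Step 5: the final point.} Let $Y=Z^R+S_RG$. By~\eqref{budget} and~\eqref{ind}, $\E\,q(Y)\le3+K/4\le K/2$. Hence $q(Y)\le3K/4$ with probability at least $1/3$. The last coordinate of $v=S_Rv_R$ is $1$. By~\eqref{half}, the last row of $S_R$ therefore has norm at least $1/|v_R|\ge2^R\sigma/\sqrt d\ge20/\eps$. It follows that $\PP(\|Y\|_\infty<1/\eps)\le0.04$, and the final test applies with $\alpha=\frac14$ and $\delta=\frac12$.

\textbf{Step 6: simulation.} Average independent copies of $G\,\hat q(S_r(w+G))$ and project onto the ball of radius $K$. By Lemma~\ref{est}, this estimates $\nabla Q_r(w)$ with $L^2$ error $\zeta$ from $(mdK/\zeta)^{O(1)}/p$ evaluations. Let $\hat M$ be the average of the outer products of such estimates at $k$ independent copies of $W$. Its $L^2$ error in Frobenius norm is at most $K^2/\sqrt k+2K\zeta$. Thus $k$ and $1/\zeta$ polynomial in $KR/\gamma$ make all $R$ matrices accurate with probability $0.99$.

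Now replace each diffusion with its continuously interpolated Euler scheme, with step $s$ and estimated gradients. By Girsanov's theorem, as in~\cite{Dal}, the relative entropy of a simulated path with respect to the exact one is at most one quarter of the integrated mean square error of the drift. This is
\[
O\big(a^2T(\zeta^2+a^2K^4s^2+K^2ds)\big).
\]
The algorithm runs $O(kR^2)$ diffusions. By the chain rule and Pinsker's inequality, values of $1/s$ and $1/\zeta$ polynomial in $adKTkR$ bring the whole run within total variation $0.01$ of the exact one. Every parameter is polynomial in $m,d,K,R$ and $e^a$, so~\eqref{budget} proves item 2.\qed

\section{Proof of Lemma~\ref{hide}}\label{app-lower}

By~\eqref{base}, assume $\omega\le1/3$. The realizations of the uncertainty will be convex sets, and the output will be built from their gauges. Sublevel sets of the $f_i$ that pass too close to the origin must be removed to keep the output bounded. Step 1 compensates exactly for this removal.

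\textbf{Step 1: truncation and compensation.} Let $\theta=1/(8A^7)$, $\ell_-=A\theta$ and $\ell_+=1/A$. Let $\chi$ vanish on $(-\infty,\theta]$, with $\chi'$ increasing linearly from $0$ to $1$ on $[\theta,2\theta]$ and equal to $1$ afterwards. Then $\chi(t)\ge t-3\theta/2$, with equality for $t\ge2\theta$. Define
\[
E(z)=\sum_{i=0}^k\chi(f_i(z)),\qquad P(z)=\frac{2A^3}\theta|z|^2.
\]
By condition 1, $E=0$ for $|z|\le\theta/A$, that is, where $P\le2\ell_-$. On $\mathcal B$, the gradient of $E$ is Lipschitz with constant $A(A^2/\theta+A)\le2A^3/\theta$. Hence $0\le E\le P/2$ on $\mathcal B$, and $F=P-E$ is convex there. Set $F=+\infty$ outside $\mathcal B$, and
\[
\Phi=E+\mathrm{median}\{\ell_-,F,\ell_+\}-\ell_-.
\]

Let $x$ be uninformative and $z=\tau\bar x$ with $\tau\in[0,1)$. Then $\Phi(z)$ does not depend on $u$, as three cases show. In the first two, $z\in\mathcal B$.
\begin{itemize}
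\item If $P(z)\le2\ell_-$, then $E(z)=0$.
\item If $2\ell_-\le P(z)\le\ell_+$, then $\ell_-\le F(z)\le\ell_+$, so $\Phi(z)=P(z)-\ell_-$.
\item If $P(z)\ge\ell_+$, then $|\bar x|^2\le A$ gives $\tau\ge2A\theta$. All $f_i(z)$ are then at least $2\theta$, so $E(z)=\Gamma(\tau)-3(k+1)\theta/2$.
\end{itemize}
In every case, $\Phi(z)\ge E(z)\ge\Gamma(\tau)-1$.

\textbf{Step 2: the random set.} Let $\kappa=\frac12e^{-(K+2)/\Lambda}$, $m_0=\Gamma(1-\kappa)=K+2+\Lambda\log2$, and $m_i=\sup f_i$ for $i\ge1$. A random convex set $D$ is defined by
\begin{itemize}
\item $D=\{f_i\le\ell\}$ with probability $p\,\chi'(\ell)\,d\ell$, for $0\le i\le k$ and $0<\ell<m_i$;
\item $D=\{F\le\ell\}$ with probability $p\,d\ell$, for $\ell_-<\ell<\ell_+$;
\item $D=\R^d$ with the remaining probability.
\end{itemize}
The first two cases have total probability at most $p(m_0+1)\le3Kp$. By condition 2 and $\ell_+\le1/K$, one has $\PP((u,1)\notin D)\le p$. If $x$ is uninformative and $\tau\le1-\kappa$, then $f_0(\tau\bar x)\le m_0$, so
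\begin{equation}\label{tail}
\PP(\tau\bar x\notin D)=p\,\Phi(\tau\bar x).
\end{equation}
Almost surely, $D$ contains the ball of radius $\theta/(2A)$ centered at $0$. Its gauge $g_D(z)=\inf\{t>0:z/t\in D\}$ is therefore convex and $L$-Lipschitz, with $L=16A^8$.

\textbf{Step 3: the blackbox.} Let $\xi=D$ and
\[
C(x,D)=\frac1{8LA}\Big[\Big(g_D(x,\rho(x))-\frac{\rho(x)}{1-\kappa}\Big)^++(L+2)(\rho(x)-1)\Big].
\]
The bracket is jointly convex in $(x,\rho)$ and nondecreasing in $\rho$, so $C(\cdot,D)$ is convex. As a function of $x\in\X$, the bracket is nonnegative, at most $4LA$ and $4LA$-Lipschitz. Thus $C$ takes values in $[0,1]$ and remains $1$-Lipschitz when $\X$ is rescaled to $[0,1]^n$. If $(u,1)\in D$, then $C(u,D)=0$. Assumption~\ref{as} therefore holds with $x^*=u$.

Let $x$ be uninformative. One has $g_D(x,\rho(x))=\rho(x)g_D(\bar x)$ and
\[
\{g_D(\bar x)>1/\tau\}\subset\{\tau\bar x\notin D\}\subset\{g_D(\bar x)\ge1/\tau\}.
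\]
By~\eqref{tail} and Step 1, $C(x,D)$ has a law $\mathcal P_x$ that does not depend on $u$. Taking $\tau=1-2\kappa$, for which $\Gamma(\tau)=K+2$, shows that $g_D(\bar x)\ge1/(1-2\kappa)$ with probability at least $(K+1)p$. On this event, $C(x,D)>\kappa/(8LA)\ge\eps$. Hence no uninformative point is a $(K,\eps)$-solution.

\textbf{Step 4: coupling.} Run an algorithm with budget $N$ on a reference blackbox that answers a query $x$ with a sample of $\mathcal P_x$. This run is independent of $u$. Each of its queries, and its returned point, is thus informative with probability at most $\omega$. At an uninformative query, the true and reference laws coincide. At any query, both give mass at least $1-3Kp$ to the value $C(x,\R^d)$. The two runs can therefore be coupled to differ with probability at most $3Kp\,\omega N$. The success probability on the true blackbox, averaged over $u$, is at most $\omega+3Kp\,\omega N$. It must be at least $2/3$, so $N\ge1/(9Kp\,\omega)$.\qed

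\end{document}
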